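# On the regularization of mixed complementarity problems with $P_*$ mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact Tikhonov regularization of a solvable monotone mixed complementarity problem (MCP) converges to the minimum norm solution if the errors vanish fast enough. This result is extended to solvable problems defined by continuous $P_*$ mappings, whose solution sets may be unbounded and nonconvex. With a diagonal perturbation of slowly growing degree and tolerances of the same order, all limit points are solutions of minimum $\ell_\infty$ norm. In the affine case the whole sequence converges. In the nonlinear case, a backtracking rule for the center of the perturbation gives convergence to a solution whose $\ell_\infty$ norm exceeds the minimum by at most a prescribed $\eta>0$. No deterministic procedure with inexact data can guarantee $\eta=0$. For the usual Tikhonov path, the worst loss in Euclidean norm is determined, and a smooth example with a compact solution set shows that the path may have no limit.

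**Keywords.** Complementarity, $P_*$ mappings, regularization, inexact solutions, minimum norm solutions, proximal point method.

**AMS:** 90C33, 90C30

## 1 Introduction

Mixed complementarity problems express the optimality conditions of nonlinear programs and the equilibrium conditions of many models in economics and engineering. See [7]. When solutions are not isolated, it is customary to solve a sequence of perturbed problems. One then needs to know whether their approximate solutions converge, and which solution they select.

Throughout the paper,
$$\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\},\qquad -\infty\le \ell_i<u_i\le\infty,$$
and $F=(f_1,\dots,f_n):\Omega\to\mathbb R^n$ is continuous. The MCP asks for $x\in\Omega$ such that $\langle F(x),z-x\rangle\ge0$ for all $z\in\Omega$. Since $\Omega$ is a box, this means that
$$f_i(x)(z_i-x_i)\ge0\quad\text{for all } z\in\Omega,\ i=1,\dots,n. \tag{1}$$
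We denote the solution set by $S$ and, if $S\neq\emptyset$, we write $\mu_p=\min_{x\in S}\|x\|_p$.

For $\gamma\ge1$ and $a,b\in\mathbb R^n$, let
$$[a,b]_\gamma=\sum_{i=1}^n\max\{a_ib_i,\gamma a_ib_i\}=\max_{d\in[1,\gamma]^n}\sum_{i=1}^n d_ia_ib_i. \tag{2}$$
The mapping $F$ is $P_*(\kappa)$ on $X\subset\Omega$ if
$$[F(x)-F(y),x-y]_{1+4\kappa}\ge0\quad\text{for all }x,y\in X, \tag{3}$$
and it is $P_*$ on $X$ if (3) holds for some $\kappa\ge0$. See [8, 18]. Monotonicity is the case $\kappa=0$. An affine mapping is $P_*$ on $\mathbb R^n$ exactly when its matrix is sufficient [16]. We say that $F$ is $P_0$ if, for all $x\ne y$ in $\Omega$, some index satisfies $x_i\ne y_i$ and $(f_i(x)-f_i(y))(x_i-y_i)\ge0$. It is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

Andreani, Martínez and Svaiter [3, Theorem 3] studied the perturbations $F(x)+\varepsilon_kx$ of a solvable monotone MCP. They showed that approximate solutions with residual $O(\varepsilon_k)$ are bounded and accumulate only at solutions. If the residual is $o(\varepsilon_k)$, they converge to the solution of minimum Euclidean norm.

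Minimum norm convergence of Tikhonov regularization is also known for pseudomonotone mappings [13, 14]. For $P_0$ mappings, the regularized solutions are bounded if $S$ is nonempty and bounded [6, 9]. Sznajder and Gowda [12] obtained a weak Pareto property of limit points and studied convergence in the polynomial case. The work closest to ours is that of Zhao and Li [18]. They proved that, for $P_*$ problems, solvability suffices for the boundedness of a regularized path, and that this path converges if $F$ is monotone or $S$ has a least element. Nonlinear perturbations were analyzed by Tseng [15]. Proximal methods for nonmonotone problems on boxes have been studied assuming that $S$ is bounded [17] or that the dual variational inequality is solvable [2]. To our knowledge, neither norm minimality nor convergence of the whole sequence has been obtained for general continuous $P_*$ problems.

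We prove the following results for solvable $P_*$ problems, with errors that vanish as specified in Section 3.

* If the perturbation is $\varepsilon_k|x_i|^{p_k-2}x_i$ and $p_k\to\infty$ slowly, every limit point is a solution of minimum $\ell_\infty$ norm (Theorem 1). If $F$ is affine, the sequence converges (Theorem 2).
* If the center of the perturbation is moved by a simple rule, the whole sequence converges to a solution. For $p_k\to\infty$, its $\ell_\infty$ norm is at most $\mu_\infty+\eta$, where $\eta>0$ is chosen by the user (Theorem 3).
* In general, convergence and exact minimality cannot be had together. In particular, for each $\kappa>0$, no deterministic procedure with inexact data converges to a solution of minimum Euclidean norm on all solvable $P_*(\kappa)$ problems (Theorem 5).

The methods do not use the value of $\kappa$. When $p_k\to\infty$, Theorems 1 and 3 only need the $P_*$ property on bounded sets. Theorem 1 also covers fixed exponents, with a constant that is optimal (Theorem 4), and contains Theorem 3 of [3].

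Letting the exponent tend to infinity is Pólya's device for Chebyshev approximation, and Theorem 2 is an analogue of Descloux's theorem on that device [5]. See [1] for related results on minimization over a given set. Moving the center is the idea of the proximal point method [11], and our backtracking rule is modeled on the finite injury arguments of computability theory.

Section 2 contains the basic estimate and the solvability of the perturbed problems. The convergence theorems are in Section 3, and their sharpness is the subject of Section 4. Section 5 closes with some remarks.

## 2 The perturbed problems

We call $\hat x\in S$ a *$\gamma$-Minty solution on* $X\subset\Omega$ if
$$[F(x),x-\hat x]_\gamma\ge0\quad\text{for all }x\in X. \tag{4}$$
If $F$ is pseudomonotone, every solution is $1$-Minty on $\Omega$. If $F$ is $P_*(\kappa)$ on $X$, every $\hat x\in S\cap X$ is $(1+4\kappa)$-Minty on $X$, because (1) gives
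$$f_i(x)(x_i-\hat x_i)\ge (f_i(x)-f_i(\hat x))(x_i-\hat x_i).$$

A mapping that is $P_*$ on every bounded subset of $\Omega$ is $P_0$. Otherwise, for some pair of points, all the products in (3) would be nonpositive and one would be negative. This class contains every composition $\psi\circ G\circ\varphi$ in which $G$ is continuous and monotone, and $\varphi,\psi$ act coordinatewise with continuous positive derivatives.

Given $\varepsilon>0$, $2\le p<\infty$ and a *center* $c\in\mathbb R^n$, we perturb $F$ by the diagonal mapping
$$g_i(x)=\varepsilon|x_i-c_i|^{p-2}(x_i-c_i),\qquad i=1,\dots,n. \tag{5}$$
With $q=p/(p-1)$, define
$$C_p(\gamma)=\max_{0\le\lambda\le1}\frac{(1-\lambda+\lambda\gamma^q)^{1/q}}{1-\lambda+\lambda\gamma}. \tag{6}$$
This reverse Hölder constant is continuous in $p$. Since $1-\lambda+\lambda\gamma^q\le\gamma^{q-1}(1-\lambda+\lambda\gamma)$,
$$1\le C_p(\gamma)\le\gamma^{1/p}. \tag{7}$$
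For $p=2$ it is the constant of the Kantorovich inequality, $C_2(\gamma)=(1+\gamma)/(2\sqrt\gamma)$.

**Lemma 1.** *Let $x,\hat x\in\Omega$ satisfy $[F(x),x-\hat x]_\gamma\ge0$. Suppose that $\delta\in\mathbb R^n$, $b\in\mathbb R^n_+$ and $\tau\ge0$ are such that*
$$(f_i(x)+g_i(x)-\delta_i)(x_i-\hat x_i)\le b_i\ \text{ for all } i,\qquad \|\delta\|_1\le\varepsilon\tau^{p-1},\qquad \|b\|_1\le2\varepsilon\tau^p. \tag{8}$$
*Then there is $d\in[1,\gamma]^n$ with*
$$\sum_{i=1}^n d_ig_i(x)(x_i-\hat x_i)\le\gamma\varepsilon\tau^{p-1}(\|x-\hat x\|_\infty+2\tau), \tag{9}$$
*and*
$$\|x-c\|_p\le C_p(\gamma)\|\hat x-c\|_p+(4\gamma)^{1/(p-1)}\tau. \tag{10}$$

*Proof.* By (2), there is $d\in[1,\gamma]^n$ with $\sum_i d_if_i(x)(x_i-\hat x_i)\ge0$. Multiplying the first inequality of (8) by $d_i$ and summing, we get (9).

To prove (10), translate so that $c=0$, and put $t=\|x\|_p$, $s=\|\hat x\|_p$, $e=t-C_p(\gamma)s$. If $e\le\tau$ there is nothing to prove. Otherwise $t\ge e>\tau$ and $t>s$, so the right-hand side of (9) is at most $4\gamma\varepsilon t\tau^{p-1}$.

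The numbers $\pi_i=|x_i|^p/t^p$ add up to one. Write $m=\sum_i\pi_id_i=1-\lambda+\lambda\gamma$, with $\lambda\in[0,1]$. The $q$-th power lies below its chord on $[1,\gamma]$, so
$$\Big(\sum_i\pi_id_i^q\Big)^{1/q}\le(1-\lambda+\lambda\gamma^q)^{1/q}\le C_p(\gamma)\,m.$$
By Hölder's inequality, the left-hand side of (9) is at least
$$\varepsilon t^pm-\varepsilon t^{p-1}\Big(\sum_i\pi_id_i^q\Big)^{1/q}s\ \ge\ \varepsilon t^{p-1}me\ \ge\ \varepsilon\, t\,e^{p-1}.$$
Hence $e^{p-1}\le4\gamma\tau^{p-1}$, which is (10). □

We will use the truncated boxes
$$X_R=\{z\in\Omega\mid\|z-\hat x\|_\infty\le R\}.$$
A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [7, Section 2.2]. Moreover, a solution $z$ on $X_R$ with $\|z-\hat x\|_\infty<R$ is also a solution on $\Omega$. The $P_0$ part of the next lemma follows the argument of [6].

**Lemma 2.** *If $F$ is $P_0$, or if some solution is $\gamma$-Minty on $\Omega$, then the MCP defined by $F+g$ has a solution. If $F$ is $P_0$ and $H_i(x)=f_i(x)+h_i(x_i)$, with each $h_i$ strictly increasing, then the MCP defined by $H$ has at most one solution.*

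*Proof.* Let $\hat x$ be the $\gamma$-Minty solution or, in the $P_0$ case, any point of $\Omega$. Let $z^R$ solve the problem defined by $F+g$ on $X_R$, $R=1,2,\dots$ Then
$$(f_i(z^R)+g_i(z^R))(z_i^R-\hat x_i)\le0\quad\text{for all } i. \tag{11}$$
It suffices to show that $\{z^R\}$ is bounded. In the Minty case this is Lemma 1 with $\tau=0$.

In the $P_0$ case, suppose that, along a subsequence, $|z_i^R|\to\infty$ for $i\in J\ne\emptyset$, while the other coordinates are bounded. Replace $z_i^R$ by $\hat x_i$ for $i\in J$ to obtain a bounded sequence $y^R\in\Omega$. The $P_0$ property for $z^R,y^R$ and (11) give $i\in J$ with $(f_i(y^R)+g_i(z^R))(z^R_i-\hat x_i)\le0$. This is impossible for large $R$.

Finally, two solutions $x\neq y$ for $H$ satisfy $(H_i(x)-H_i(y))(x_i-y_i)\le0$ for all $i$, by (1). But this product is positive at the index given by the $P_0$ property. □

## 3 Convergence under power perturbations

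Let $\varepsilon_k>0$ and $2\le p_k<\infty$ satisfy
$$p_k\to p\in[2,\infty],\qquad \varepsilon_k^{1/p_k}\to0. \tag{12}$$
In this section we assume that $S\ne\emptyset$ and that one of the following conditions holds.

**(A)** Every solution is $\gamma$-Minty on $\Omega$, for some $\gamma$ that may depend on the solution.

**(B)** $F$ is $P_*$ on every bounded subset of $\Omega$, and $p=\infty$.

Condition (A) holds if $F$ is $P_*$ on $\Omega$ or pseudomonotone.

Let $g^k$ be the mapping (5) with parameters $\varepsilon_k,p_k$ and center $c_k$, and let MCP($k$) be the problem defined by $F+g^k$ on $\Omega$. By Lemma 2 it has a solution, which is unique in the $P_*$ cases.

As in [3], an *inexact solution* of MCP($k$) is a point $x_k\in\Omega$ together with multipliers $v_k,w_k\ge0$, where $[v_k]_i=0$ if $\ell_i=-\infty$ and $[w_k]_i=0$ if $u_i=\infty$. With the convention $0\cdot\infty=0$, its residuals are
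$$\delta_k=F(x_k)+g^k(x_k)-v_k+w_k,\qquad \omega_k=\langle v_k,x_k-\ell\rangle+\langle w_k,u-x_k\rangle, \tag{13}$$
and its *error* is
$$\tau_k=\max\left\{(\|\delta_k\|_1/\varepsilon_k)^{1/(p_k-1)},\ (\omega_k/\varepsilon_k)^{1/p_k}\right\}. \tag{14}$$

For $p_k=2$, the measure $\theta_k=(\|\delta_k\|_2^2+2\varepsilon_k\omega_k)^{1/2}$ of [3] satisfies $\tau_k/\sqrt n\le\theta_k/\varepsilon_k\le\sqrt3\,\tau_k$. So the two accuracy requirements of [3] say that $\{\tau_k\}$ is bounded and that $\tau_k\to0$.

Growing exponents do not call for higher accuracy. Suppose that $\varepsilon_k\to0$ and that tolerances $\|\delta_k\|_1,\omega_k\le\sigma_k\varepsilon_k$ are prescribed. If $\{\sigma_k\}$ is bounded, so is $\{\tau_k\}$. If $\sigma_k\to0$, the choice
$$p_k=2+\sqrt{|\log\max\{\varepsilon_k,\sigma_k\}|}$$
gives (12) with $p=\infty$, and $\tau_k\to0$.

**Theorem 1.** *Assume $S\neq\emptyset$, (12), and (A) or (B). If $\{c_k\}$ and $\{\tau_k\}$ are bounded, then $\{(x_k,v_k,w_k)\}$ is bounded and all limit points of $\{x_k\}$ belong to $S$. If, in addition, $\tau_k\to0$, the following statements hold.*

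*(i) If $c_k\to c\in S$, then $x_k\to c$.*

*(ii) If $c_k\equiv0$ and $p=\infty$, every limit point of $\{x_k\}$ is a solution of minimum $\ell_\infty$ norm.*

*(iii) If $c_k\equiv0$, $p<\infty$, and some solution of minimum $\ell_p$ norm is $\gamma$-Minty on $\Omega$, then*
$$\limsup_{k\to\infty}\|x_k\|_p\le C_p(\gamma)\mu_p.$$
*If, moreover, all solutions are $1$-Minty on $\Omega$, then $x_k$ converges to the unique solution of minimum $\ell_p$ norm.*

*Proof.* Fix $\hat x\in S$. We first show that, for some $\gamma$ and all large $k$,
$$\|x_k-c_k\|_{p_k}\le C_{p_k}(\gamma)\|\hat x-c_k\|_{p_k}+(4\gamma)^{1/(p_k-1)}\tau_k. \tag{15}$$
While proving (15), we drop the index $k$ from $x,v,w,\delta$ and $g$.

Under (A), take any $\gamma$ for which $\hat x$ is $\gamma$-Minty on $\Omega$. By (13),
$$(f_i(x)+g_i(x)-\delta_i)(x_i-\hat x_i)=(v_i-w_i)(x_i-\hat x_i)\le v_i(x_i-\ell_i)+w_i(u_i-x_i). \tag{16}$$
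The right-hand sides add up to $\omega_k$, and Lemma 1 gives (15).

Under (B), we must first locate $x$ in a bounded set. Take $L>\sup_k(\|\hat x-c_k\|_1+\tau_k)$ and $R=3L$. Let $\gamma$ be such that $\hat x$ is $\gamma$-Minty on $X_R$, and consider any $k$ with $(4\gamma)^{1/(p_k-1)}\le2$. Choose $\tau>\tau_k$ with $\|\hat x-c_k\|_1+\tau<L$, and then $\zeta>0$ with $\zeta(\|v\|_1+\|w\|_1)\le\varepsilon_k\tau^{p_k}$. Let $\chi$ be continuous and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\zeta,\infty)$. Define
$$H_i(z)=f_i(z)+g_i(z)-\delta_i-v_i\chi(z_i-x_i)+w_i\chi(x_i-z_i).$$
Then $H(x)=0$ and, by Lemma 2, $x$ is the only solution of the MCP defined by $H$ on $\Omega$.

Let $z$ solve the problem defined by $H$ on $X_R$. From $H_i(z)(z_i-\hat x_i)\le0$ we obtain
$$\begin{aligned}(f_i(z)+g_i(z)-\delta_i)(z_i-\hat x_i)&\le v_i\chi(z_i-x_i)(z_i-\hat x_i)+w_i\chi(x_i-z_i)(\hat x_i-z_i)\\&\le v_i(x_i+\zeta-\ell_i)+w_i(u_i-x_i+\zeta).\end{aligned}$$
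The last expressions are nonnegative and add up to at most $2\varepsilon_k\tau^{p_k}$. So $z$ satisfies (10). By (7), $\|z-c_k\|_{p_k}<2L$, and therefore $\|z-\hat x\|_\infty<R$. Thus $z$ solves the problem on $\Omega$, and $z=x$. Letting $\tau\downarrow\tau_k$ in (10), we get (15).

By (7) and (15), $\{x_k\}$ is bounded. By (12), $\varepsilon_kM^{p_k}\to0$ for every $M>0$. Hence $g^k(x_k)$, $\delta_k$ and $\omega_k$ tend to zero, and $\{v_k-w_k\}$ is bounded. If $\ell_i$ and $u_i$ are finite, then $\min\{[v_k]_i,[w_k]_i\}\le\omega_k/(u_i-\ell_i)$. Otherwise this minimum is zero. So both multipliers are bounded. Every limit point $(\bar x,\bar v,\bar w)$ satisfies $F(\bar x)=\bar v-\bar w$ and $\langle\bar v,\bar x-\ell\rangle=\langle\bar w,u-\bar x\rangle=0$, which implies (1).

Now let $\tau_k\to0$. Taking $\hat x=c$ in (15) proves (i). If $c_k\equiv0$, take $\hat x$ of minimum $\ell_p$ norm. The norms $\|\cdot\|_{p_k}$ converge to $\|\cdot\|_p$ uniformly on bounded sets. The constants $C_{p_k}(\gamma)$ tend to $1$ if $p=\infty$, by (7), and to $C_p(\gamma)$ otherwise. This proves (ii) and the inequality in (iii).

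Finally, suppose that all solutions are $1$-Minty. Then $S$ is contained in the convex set
$$\{y\in\Omega\mid\langle F(x),x-y\rangle\ge0\text{ for all }x\in\Omega\}.$$
The opposite inclusion follows on taking $x=y+t(z-y)$, $t\downarrow0$. So $S$ is convex and has exactly one element of minimum $\ell_p$ norm. Since $C_p(1)=1$, this is the only limit point. □

Theorem 3 of [3] is the case in which $F$ is monotone, $p_k\equiv2$ and $c_k\equiv0$.

There may be many solutions of minimum $\ell_\infty$ norm. In the affine case the method selects one of them, known in approximation theory as the strict Chebyshev solution.

**Theorem 2.** *Let $F$ be affine and $P_*$ on $\Omega$, with $S\ne\emptyset$. Assume (12) with $p=\infty$, $c_k\equiv0$ and $\tau_k\to0$. Then $x_k$ converges to the unique $\bar x\in S$ such that*
$$\max_{i:\,y_i\ne\bar x_i}|\bar x_i|<\max_{i:\,y_i\ne\bar x_i}|y_i|\quad\text{for all }y\in S\setminus\{\bar x\}. \tag{17}$$

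*Proof.* We begin with two known facts. First, $S$ is a polyhedron (compare [4]). Indeed, if $x,y\in S$, then (1) and (3) force $f_i(x)=f_i(y)=0$ whenever $x_i\ne y_i$. As $F$ is affine, (1) then holds on the segment joining $x$ and $y$. So $S$ is convex and, being a finite union of polyhedra, it is a polyhedron.

Second, let $\rho(x)=x-\Pi(x-F(x))$, where $\Pi$ is the Euclidean projection on $\Omega$. This mapping is piecewise affine and its zero set is $S$. By Robinson's theorem [10], there is a constant $L$ such that $\operatorname{dist}(x,S)\le L\|\rho(x)\|_2$ whenever $\|\rho(x)\|_2$ is small enough.

Applying $\min\{a,b\}\le\sqrt{ab}$ to each coordinate gives $\|x_k-\Pi(x_k-v_k+w_k)\|_2\le\sqrt{\omega_k}$. Since $\Pi$ is nonexpansive,
$$\|\rho(x_k)\|_2\le\|\delta_k\|_2+\|g^k(x_k)\|_2+\sqrt{\omega_k}. \tag{18}$$
By (12), (14) and Theorem 1, the $p_k$-th root of the right-hand side tends to zero. So there are $y_k\in S$ with
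$$\|x_k-y_k\|_2^{1/p_k}\to0. \tag{19}$$

Pass to a subsequence along which $x_k\to\bar x$, and suppose that (17) fails for some $y$. Put $h=y-\bar x$, $I=\{i\mid h_i\ne0\}$ and $t=\max_{i\in I}|\bar x_i|$. Then $|y_i|\le t$ for $i\in I$. Hence $t>0$, and $\bar x_ih_i<0$ on the nonempty set $J=\{i\in I\mid|\bar x_i|=t\}$.

Each linear inequality defining $S$ is either strict at $\bar x+h/2$ or active at both $\bar x$ and $y$. Therefore $\hat x_k=y_k+h/2$ belongs to $S$ for large $k$. By (16), inequality (9) holds for $x_k$ and $\hat x_k$, with $\gamma=1+4\kappa$ and $\tau=\tau_k$.

Choose $t'\in(0,t)$ with $|\bar x_i|<t'$ for $i\in I\setminus J$, and divide (9) by $\varepsilon_k(t')^{p_k-1}$. The right-hand side tends to zero. On the left-hand side, the terms with $i\notin I$ tend to zero by (19), and those with $i\in I\setminus J$ tend to zero by the choice of $t'$. The terms with $i\in J$ tend to $+\infty$, because $x_k-\hat x_k\to-h/2$. This is a contradiction.

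So every limit point satisfies (17). Two distinct points of $S$ cannot both do so, and the proof is complete. □

For nonlinear $F$, a fixed center does not ensure convergence (see Section 4). Theorem 1(i) suggests using earlier iterates as centers. We cannot measure their distance to $S$, but a long step reveals a poor center, which can then be discarded.

**Algorithm 1.** Choose positive numbers $r_0,r_1,\dots$ with $\sum_{m\ge0}r_m=\eta<\infty$. The algorithm keeps a list $(y_1,\dots,y_m)$ of variable length, initially empty. For $k=0,1,2,\dots$:

*Step 1.* Compute an inexact solution $z_k$ of MCP($k$) with center $0$. If the list is empty, or if $\|y_1\|_p>\|z_k\|_p+r_0$, replace the list by $(z_k)$. This is a *restart*.

*Step 2.* Let $y_m$ be the last entry of the list. Compute an inexact solution $x_k$ of MCP($k$) with center $c_k=y_m$.

*Step 3.* If $\|x_k-y_m\|_p\le r_m$, append $x_k$ to the list. Otherwise delete $y_m$. This is a *rejection at level $m$*.

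**Theorem 3.** *Assume $S\neq\emptyset$, (12), and (A) or (B). Suppose that the errors (14) in Steps 1 and 2 tend to zero. Then the whole sequence $\{x_k\}$ converges to a solution $\bar x$, and*
$$\|\bar x\|_p\le\liminf_{k\to\infty}\|z_k\|_p+\eta. \tag{20}$$
*In particular, $\|\bar x\|_\infty\le\mu_\infty+\eta$ if $p=\infty$.*

*Proof.* By Theorem 1, $\{z_k\}$ is bounded. The first entry of the list is always one of the $z_j$, and consecutive entries satisfy
$$\|y_{j+1}-y_j\|_p\le r_j. \tag{21}$$
So the centers are bounded, and Theorem 1 applies to $\{x_k\}$ as well. Both sequences are bounded and have all their limit points in $S$.

We claim that there are finitely many rejections at each level $m$. Suppose not. Each term of $\{z_j\}$ or $\{x_j\}$ enters the list at most once, so the centers rejected at level $m$ are terms whose indices tend to infinity. Along a subsequence of these rejections, $c_k$ therefore converges to a point of $S$. Theorem 1(i), applied to that subsequence, gives $x_k-c_k\to0$. This contradicts $\|x_k-c_k\|_p>r_m$.

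In particular, the list becomes empty only finitely often. Each later restart reduces $\|y_1\|_p$ by more than $r_0$, so the number of restarts is finite.

Fix $m$. After the last restart and the last rejection at levels $1,\dots,m$, the length of the list reaches $m$ and never falls below it. From then on, the $m$-th entry has a constant value $\bar y_m$. By (21), $\{\bar y_m\}$ converges to some $\bar x$. The $\bar y_m$ are terms of $\{z_j\}$ or $\{x_j\}$ with indices tending to infinity, so $\bar x\in S$.

For each $m$ and all large $k$, (21) gives $\|c_k-\bar y_m\|_p\le\sum_{j\ge m}r_j$. Thus $c_k\to\bar x$ and, by Theorem 1(i), $x_k\to\bar x$.

After the last restart, $\|\bar y_1\|_p\le\|z_k\|_p+r_0$ for every $k$. Together with $\|\bar x-\bar y_1\|_p\le\eta-r_0$, this proves (20). The last assertion follows from Theorem 1(ii). □

The errors need not be summable. If only convergence is wanted, one may omit the norm test and compute $z_k$ only when the list is empty. The convergence proof is unchanged. With $p_k\equiv2$, this gives a convergent method for every solvable continuous $P_*$ problem which, from some iteration on, solves one subproblem $F(x)+\varepsilon_k(x-c_k)$ per iteration.

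## 4 Sharpness of the results

We first consider a fixed exponent. Let $x(\varepsilon)$ be the exact solution of the problem perturbed by (5) with $c=0$. For $p=2$ this is the Tikhonov path.

**Theorem 4.** *Let $\kappa>0$, $\gamma=1+4\kappa$, $2\le p<\infty$ and $\Omega=\mathbb R^2_+$.*

*(i) For some affine $P_*(\kappa)$ mapping, $\lim_{\varepsilon\downarrow0}\|x(\varepsilon)\|_p=C_p(\gamma)\mu_p>\mu_p$.*

*(ii) For some $P_*(\kappa)$ mapping of class $C^\infty$, $S$ is a compact segment and $x(\varepsilon)$ has no limit as $\varepsilon\downarrow0$.*

*Proof.* (i) By strict convexity of the $q$-th power, $C_p(\gamma)>1$ and the maximum in (6) is attained at some $\lambda\in(0,1)$. Let
$$y=((1-\lambda)^{1/p},\lambda^{1/p}),\quad b=(y_1^{p-1},y_2^{p-1}),\quad a=(b_1,\gamma b_2),\quad F(x)=\langle a,x-y\rangle\, b.$$
The weights $d=(1,\gamma)$ in (2) give $[F(x)-F(x'),x-x']_\gamma\ge\langle a,x-x'\rangle^2$, so $F$ is $P_*(\kappa)$. We have $S=\{x\ge0\mid\langle a,x\rangle=\langle a,y\rangle\}$, and hence $\mu_p=\langle a,y\rangle/\|a\|_q=1/C_p(\gamma)$. On the other hand, $x(\varepsilon)=ty$, where $t\in(0,1)$ solves $\varepsilon t^{p-1}=(1-t)\langle a,y\rangle$. So $x(\varepsilon)\to y$, and $\|y\|_p=1$.

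(ii) Take $\beta\in(0,1/2)$ with $(1+2\beta)/(1-2\beta)\le\gamma$. Define
$$\psi(s)=\operatorname{sign}(s)e^{-1/s^2},\qquad\varphi(t)=t(1+\beta\sin\log|t|),\qquad\psi(0)=\varphi(0)=0,$$
and $F(x)=(\psi(s),\varphi(\psi(s)))$, where $s=x_1+x_2-1$. The second component is $\psi(s)(1-\beta\sin s^{-2})$, so $F$ is $C^\infty$. Both components have the sign of $s$, so $S=\{x\ge0\mid s=0\}$.

The difference quotients of $\varphi$ lie in $[1-2\beta,1+2\beta]$. Thus $F(x)-F(x')=(\psi(s)-\psi(s'))(1,\nu)$ for some $\nu$ in this interval. The weights $d=(\nu,1)/\min\{\nu,1\}$ belong to $[1,\gamma]^2$. They turn the sum in (2) into a positive multiple of $(\psi(s)-\psi(s'))(s-s')\ge0$. So $F$ is $P_*(\kappa)$.

For $-1<s<0$, let $x>0$ be determined by
$$x_1+x_2=1+s,\qquad(x_2/x_1)^{p-1}=1-\beta\sin s^{-2}.$$
Then $F(x)+g(x)=0$ for $\varepsilon=e^{-1/s^2}/x_1^{p-1}$, so $x=x(\varepsilon)$. As $s\uparrow0$, we have $\varepsilon\to0$ and $x_1+x_2\to1$, while $x_2/x_1$ oscillates. □

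Thus the worst asymptotic loss in Euclidean norm for Tikhonov regularization on the class $P_*(\kappa)$ is exactly the factor $(1+2\kappa)/\sqrt{1+4\kappa}$.

We now consider arbitrary methods. Fix a compact box $\Omega$. At step $k$, a *procedure with inexact data* requests an accuracy $\sigma_k>0$, receives a continuous mapping $G_k$ with $\max_{x\in\Omega}\|G_k(x)-F(x)\|_\infty<\sigma_k$, and returns a point $x_k$. Here $\sigma_k$ is any function of $G_0,\dots,G_{k-1}$, and $x_k$ is any function of $G_0,\dots,G_k$. Data that meet the requests are called *admissible* for $F$. The methods of Section 3 can be run in this way, since an exact solution of MCP($k$) for $G_k$ is an inexact solution for $F$ with $\|\delta_k\|_1<n\sigma_k$ and $\omega_k=0$.

**Theorem 5.** *Let $2\le p<\infty$ and $\kappa>0$, or let $p=\infty$ and $\kappa\ge0$. There is a compact box $\Omega\subset\mathbb R^2$ with the following property. For every procedure with inexact data, there are a solvable continuous $P_*(\kappa)$ problem on $\Omega$ and admissible data for which $\{x_k\}$ does not converge to a solution of minimum $\ell_p$ norm.*

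*Proof.* We construct nearby problems whose minimum norm solutions are far apart, and then use a diagonal argument. Write $N(x)=\|x\|_p$ and $\gamma=1+4\kappa$.

If $p=\infty$, let $\Omega=[2,4]\times[-1,1]$, $b=3$ and $\xi(x)=x_2$. Note that $N(x)=x_1$ on $\Omega$.

If $p<\infty$, let $\Omega=[1-r,1+r]^2$, $b=N(1,1)$ and $\xi(x)=(x_1-x_2)/(2r)$. Here $r\in(0,1)$ is so small that $\nabla N(\Omega)$ lies in the interior of the convex cone
$$K=\{a\ge0\mid a_1\le\gamma a_2,\ a_2\le\gamma a_1\}.$$

In both cases $|\xi|\le1$ on $\Omega$, and $N$ takes values above and below $b$ on each of the segments $\{x\in\Omega\mid\xi(x)=\pm1/2\}$. For $s>0$ and $j\ge0$, put
$$s_j=3^{-j}s,\qquad h_j(x)=N(x)-b+s_j\big(2+(-1)^j\xi(x)\big).$$
Then $N-b<h_{j+1}\le h_j$ on $\Omega$. Fix $s$ so small that $N$ takes every value of $[b-3s,b]$ on both segments and, if $p<\infty$, so that $\nabla h_j(\Omega)\subset K$ for all $j$.

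Let $e_j$ be the constant vector $\nabla h_j$ if $p=\infty$, and $e_j=(1,1)$ if $p<\infty$. For numbers $0<\lambda_j\le2^{-j}$, to be chosen below, define
$$F_j(x)=\sum_{i=0}^j\lambda_i\min\{h_i(x),0\}\,e_i,\qquad F_\infty=\lim_{j\to\infty}F_j.$$
The vectors $\min\{h_i(x),0\}e_i$ are bounded in $\ell_\infty$ norm by a constant $B>0$, so the limit is uniform.

All these mappings are $P_*(\kappa)$. For $p=\infty$ they are gradients of convex functions. For $p<\infty$, the function $\min\{\cdot,0\}$ has difference quotients in $[0,1]$, so the mean value theorem gives
$$F_j(x)-F_j(y)=\langle a,x-y\rangle(1,1)\quad\text{for some }a\in K,\qquad 0\le j\le\infty.$$
If $a=0$, (3) is trivial, and otherwise it follows with the weights $d=a/\min\{a_1,a_2\}$. All the problems are solvable, since the mappings vanish where $N\ge b$.

For finite $j$, the solution set of $F_j$ is $\{x\in\Omega\mid h_j(x)\ge0\}$. Indeed, $F_j$ vanishes there. If $h_j(x)<0$, then $N(x)<b$ and the first component of $F_j(x)$ is negative, as is the second if $p<\infty$. At a solution the corresponding coordinates would be at their upper bounds, giving $N(x)>b$.

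By the choice of $s$, there is $x'\in\Omega$ with $(-1)^j\xi(x')=1/2$ and $N(x')=b-5s_j/2$. It satisfies $h_j(x')=0$. So every minimum norm solution $x$ for $F_j$ has $N(x)\le b-5s_j/2$ and $h_j(x)\ge0$, which implies
$$(-1)^j\xi(x)\ge1/2. \tag{22}$$

Suppose that some procedure succeeds on all solvable continuous $P_*(\kappa)$ problems and all admissible data. We supply its data in stages $j=0,1,\dots$ Let $\lambda_0=1$ and, at the beginning of stage $j\ge1$, let
$$\lambda_j=2^{-j}\min\{1,\sigma/(2B)\},$$
where $\sigma$ is the smallest accuracy requested so far. During stage $j$ we supply $G_k=F_j$. If step $k$ belongs to stage $i$, then $F_i$ differs from every later $F_j$ by at most $\sigma_k/2$. So the data of earlier stages are admissible for $F_j$.

If stage $j$ lasted forever, $x_k$ would converge to a minimum norm solution for $F_j$. By (22), some step of this stage has $(-1)^j\xi(x_k)>1/4$. We end the stage at that step.

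The resulting data are admissible for $F_\infty$. But $\xi(x_k)>1/4$ and $\xi(x_k)<-1/4$ both occur infinitely often, so $\{x_k\}$ diverges. This is a contradiction. □

## 5 Final remarks

For monotone problems, Tikhonov regularization gives both convergence and a minimum norm solution. Theorem 5 shows that, with inexact data, this combination cannot be guaranteed in any $\ell_p$ norm, $2\le p\le\infty$, once $\kappa>0$. Each property can still be obtained on every solvable continuous $P_*$ problem. Theorem 1 gives exact minimality of the limit points in the $\ell_\infty$ norm, and Theorem 3 gives convergence with an arbitrarily small loss in that norm. For affine $P_*$ problems, Theorem 2 gives both.

Our results are asymptotic. For $p_k>2$ the derivative of the perturbation vanishes at the center, so the subproblems may be badly conditioned, and their numerical treatment remains to be studied. The theorems do not cover all $P_0$ problems with bounded solution sets. It would be interesting to know whether a rule as simple as Algorithm 1 gives convergence in that class.
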